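\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\topt}{\theta_{opt}}

\begin{document}

\title{The last-arrival game without the cards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
An adversary chooses a positive number of items, which appear at independent uniform times in $[0,1]$, and a selector who is not told the number tries to stop at the last of them. W\"astlund proved that both players have optimal strategies, that the selector's can be given by thresholds, and that the value of the game is less than $1/e$. We give a short proof of this theorem that uses no approximating games. We also characterize the value by a single scalar recursion.
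\end{abstract}

\section{Introduction}

In the \emph{last-arrival game}, an adversary secretly chooses an integer $n\geq 1$, and $n$ items then appear at independent times, each uniform in $[0,1]$. A selector may accept one item at the moment it appears, and wins if no other item follows. W\"astlund \cite{W11}, who calls the adversary the \emph{devil}, proved that the game has an equilibrium. His proof studies the equilibria of a finite card game, passes to continuous time with $n$ bounded, and then removes the bound, which for the devil requires a tightness argument.

Here we work in the original game throughout. One inequality shows that threshold strategies are as good as any, a second shows that they cannot guarantee $1/e$, and the devil's strategy is then a hyperplane separating two convex sets.

The whole proof is in Sections~\ref{S:first} and~\ref{S:optimal}, and its conclusions are Theorem~\ref{T:selector}, Proposition~\ref{P:gap} and Theorem~\ref{T:devil}. Section~\ref{S:value} is a supplement giving a simpler way to bound the value. The estimate $0.352917000207196$ in \cite{W11} comes from a separate floating-point computation, which we neither use nor repeat. In Section~\ref{S:origin} we say where the ideas come from.

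\section{A first observation} \label{S:first}

A \emph{strategy} $\sigma$ for the selector decides at each arrival whether to accept, as a measurable function of the arrival times so far and of an independent source of randomness. Accepting nothing is a loss. Let $W_n(\sigma)$ be the probability of winning when there are $n$ items, and let
\[
\topt=\sup_\sigma\,\inf_{n\geq1} W_n(\sigma).
\]
To establish an equilibrium we must show that the supremum is attained, and that some probability distribution of $n$ holds every strategy to at most $\topt$.

We start by noting that any strategy can be made to do well for large $n$, at a small cost for each fixed $n$.

\begin{Prop} \label{P:patch}
For every strategy $\sigma$ and every $0<\delta<1/2$ there is a strategy $\sigma_\delta$ such that
\[
|W_n(\sigma_\delta)-W_n(\sigma)|\leq n\delta\quad\text{for all $n$},
\qquad\text{and}\qquad
\lim_{n\to\infty}W_n(\sigma_\delta)=1/e.
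\]
\end{Prop}

\begin{proof}
Reject all items in $[0,\delta]$, and let $k$ be their number. If $k=0$, follow $\sigma$. Otherwise accept the first item after time $1-\delta/k$. The first claim holds because $P(k>0)\leq n\delta$.

Given $k$ with $0<k<n$, each of the other $n-k$ items independently arrives after time $1-\delta/k$ with probability $q=\delta/((1-\delta)k)$. We win if exactly one of them does, which has probability $(n-k)q(1-q)^{n-k-1}$. As $n\to\infty$ we have $k/n\to\delta$ in probability, hence $q\to0$ and $(n-k)q\to1$. The second claim follows by bounded convergence.
\end{proof}

If $\sigma$ always accepts the first item, then every $W_n(\sigma_\delta)$ is positive. Since the limit is positive too, $\topt>0$.

\section{Optimal strategies} \label{S:optimal}

\subsection{Thresholds suffice}

For a given strategy, let $F_n(t)$ be the probability, when there are $n$ items, that all of them arrive by time $t$ and are rejected. We put $F_0=1$. The probability that all $n$ arrive by time $t$ and the first $n-1$ are rejected is
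\[
n\int_0^t F_{n-1}(s)\,ds.
\]
Indeed, there are $n$ choices for the item that comes last, and before its arrival time $s$ the selector acts just as in the game with only the other $n-1$ items. This probability is at least $F_n(t)$, and for $t=1$ it equals $F_n(1)+W_n$. Since $F_n(t)\leq F_n(1)$, we get
\begin{equation} \label{key}
F_n(t)\leq\min\left\{\,n\int_0^t F_{n-1},\ \ n\int_0^1F_{n-1}-W_n\right\}.
\end{equation}

A \emph{threshold strategy} is given by numbers $a_1,a_2,\ldots\in[0,1]$, not assumed to be monotone. On reaching the $n$th item, it accepts if and only if the time exceeds $a_n$. For such a strategy
\begin{equation} \label{threshold}
W_n=n\int_{a_n}^1F_{n-1}
\qquad\text{and}\qquad
F_n(t)=n\int_0^{\min(t,a_n)}F_{n-1},
\end{equation}
so \eqref{key} holds with equality.

\begin{Lemma} \label{L:dominate}
If some strategy has $W_n\geq\theta\geq0$ for all $n$, then some threshold strategy has $W_n=\theta$ for all $n$.
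\end{Lemma}

\begin{proof}
Let $F_n$ and $W_n$ refer to the given strategy. We choose thresholds one at a time, so that the corresponding functions satisfy $F_n^*\geq F_n$. This is trivial for $n=0$. If $F_{n-1}^*\geq F_{n-1}$, then
\[
n\int_0^1F_{n-1}^*\geq n\int_0^1F_{n-1}\geq W_n\geq\theta,
\]
so by continuity we can choose $a_n$ with $n\int_{a_n}^1F_{n-1}^*=\theta$. The threshold strategy then wins with probability $\theta$ against $n$ items, and by \eqref{key} and its case of equality,
\[
F_n^*(t)=\min\left\{\,n\int_0^t F_{n-1}^*,\ \ n\int_0^1F_{n-1}^*-\theta\right\}\geq F_n(t).\qedhere
\]
\end{proof}

\begin{Thm} \label{T:selector}
Some threshold strategy has $W_n=\topt$ for every $n\geq 1$, and is thus optimal among all strategies of the selector.
\end{Thm}

\begin{proof}
Let $0\leq\theta_j<\topt$ with $\theta_j\to\topt$. For each $j$, Lemma~\ref{L:dominate} gives a point of $[0,1]^{\mathbb N}$ whose coordinates are thresholds with $W_n=\theta_j$ for all $n$. A subsequence of these points converges coordinatewise. By \eqref{threshold}, $W_n$ is a continuous function of $a_1,\dots,a_n$, so the limit has $W_n=\topt$ for all $n$.
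\end{proof}

\subsection{The value is below $1/e$}

For a threshold strategy to win against $n+1$ items, one item must arrive after time $a_{n+1}$ and all the others by time $a_n$. Therefore
\begin{equation} \label{two}
W_{n+1}\leq(n+1)(1-a_{n+1})\,a_n^n.
\end{equation}

\begin{Prop} \label{P:gap}
No strategy has $W_n\geq 1/e$ for all $n$. Hence $\topt<1/e$.
\end{Prop}

\begin{proof}
By Lemma~\ref{L:dominate} it suffices to rule out a threshold strategy with $W_n=1/e$ for all $n$. Put $y_n=n(1-a_n)$, so that $0<y_n\leq n$. Using \eqref{two}, then $1-x\leq e^{-x-x^2/2}$ for $0\leq x\leq1$, and then $e^{x-1}\geq x$, we find
\[
y_{n+1}\geq\exp\left(y_n+\frac{y_n^2}{2n}-1\right)\geq y_n+\frac{y_n^2}{2n}.
\]
Taking reciprocals,
\[
\frac1{y_{n+1}}\leq\frac1{y_n}-\frac1{2n+y_n}\leq\frac1{y_n}-\frac1{3n}.
\]
As the harmonic series diverges, $1/y_n$ is eventually negative, which is absurd. The second statement now follows from Theorem~\ref{T:selector}.
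\end{proof}

\subsection{A strategy for the devil}

Let $c_0$ be the space of real sequences tending to zero, with the supremum norm. Its dual is $\ell^1$, so the Hahn--Banach separation theorem \cite[Theorem~3.4]{R91} gives the following. If $A$ and $B$ are disjoint nonempty convex subsets of $c_0$ and $B$ is open, then there is a nonzero $p\in\ell^1$ such that
\begin{equation} \label{separate}
\sum_n p_nx_n\leq\sum_np_nz_n\qquad\text{for all $x\in A$ and $z\in\overline B$.}
\end{equation}

\begin{Thm} \label{T:devil}
There is a probability distribution $p$ on the positive integers such that every strategy $\sigma$ satisfies
\begin{equation} \label{devil}
\sum_np_nW_n(\sigma)\leq\topt.
\end{equation}
Thus $p$ and the strategy of Theorem~\ref{T:selector} form an equilibrium.
\end{Thm}

\begin{proof}
Let $\eta=1/e-\topt$, and put
\begin{align*}
A&=\bigl\{(W_n(\sigma)-1/e)_{n\geq1}:\ \sigma\text{ is a strategy with }W_n(\sigma)\to1/e\bigr\},\\
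B&=\bigl\{z\in c_0:\ \inf\nolimits_n z_n>-\eta\bigr\}.
\end{align*}
The set $A$ is nonempty by Proposition~\ref{P:patch}, and convex because the selector can choose between two strategies by tossing a biased coin. The set $B$ is open and convex. Since $\eta>0$ by Proposition~\ref{P:gap}, it contains every nonnegative sequence in $c_0$. The two sets are disjoint by the definition of $\topt$.

Take $p$ as in \eqref{separate}. No $p_n$ is negative, since otherwise the right side would be unbounded below. We may therefore scale $p$ to have sum $1$. The closure of $B$ contains $z=(-\eta,\dots,-\eta,0,0,\dots)$, with any finite number of nonzero terms. Letting this number grow gives $\sum p_nx_n\leq-\eta$ for all $x\in A$. This is \eqref{devil} for all strategies with $W_n\to1/e$.

For an arbitrary strategy $\sigma$, apply this to $\sigma_\delta$ and let $\delta\to0$. Proposition~\ref{P:patch} and dominated convergence give \eqref{devil}.
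\end{proof}

This completes the proof of W\"astlund's theorem.

\section{Locating $\topt$} \label{S:value}

The numerical bounds in \cite{W11} rest on polynomials of exponential size, truncations of them, and separate estimates for large $n$. We show that one can instead run a scalar recursion and compare consecutive terms.

\subsection{A recursion}

Fix $0<\theta<1$. As long as the earlier terms are positive, define
\begin{equation} \label{recursion}
v_n=\frac n\theta-\sum_{k=1}^{n-1}\binom nk v_k^{\,k+1-n}.
\end{equation}
In particular $v_1=1/\theta>1$. The first $n$ terms take $O(n^2)$ arithmetic operations.

\begin{Lemma} \label{L:recursion}
If $v_1\leq\dots\leq v_n$, then the thresholds $a_k=1-1/v_k$, $k\leq n$, give $W_k=\theta$ for $1\leq k\leq n$, and $kF_{k-1}(1)=\theta v_k$ for $1\leq k\leq n+1$.
\end{Lemma}

\begin{proof}
We use induction, the case $n=0$ being $F_0(1)=1=\theta v_1$. Let $n\geq1$. The thresholds are nondecreasing, so $F_{n-1}$ is constant on $[a_n,1]$, and \eqref{threshold} gives $W_n=nF_{n-1}(1)/v_n=\theta$.

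With $n$ items present, the $k$th is accepted exactly when some $n-k+1$ items arrive after time $a_k$, and the other $k-1$ would all be rejected if they were alone (which forces them to arrive by time $a_k$). This has probability
\[
\binom n{k-1}v_k^{\,k-1-n}F_{k-1}(1)=\frac\theta{n+1}\binom{n+1}kv_k^{\,k-n}.
\]
The sum over $1\leq k\leq n$ is $1-F_n(1)$. By \eqref{recursion}, $(n+1)F_n(1)=\theta v_{n+1}$.
\end{proof}

\subsection{Upper bound}

We use Brunn's theorem \cite[Theorem~5.1]{B97}: for a convex body $K\subset\mathbb R^m\times\mathbb R$, the $m$th root of the volume of $\{x:(x,t)\in K\}$ is a concave function of $t$ on the interval where this section is nonempty. Applied to the body defined by $0\leq x_1\leq\dots\leq x_m\leq t\leq1$ and $x_i\leq a_i$, it shows that $F_m^{1/m}$ is concave on $[0,1]$ for any positive thresholds.

\begin{Prop} \label{P:upper}
If $v_1\leq\dots\leq v_n$ and $v_{n+1}\leq v_n$ for some $n\geq1$, then $\topt<\theta$.
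\end{Prop}

\begin{proof}
Otherwise Theorem~\ref{T:selector} and Lemma~\ref{L:dominate} give a threshold strategy with $W_m=\theta$ for all $m$. Its thresholds are positive by \eqref{two}, so each $F_m$ is positive on $(0,1]$. Then \eqref{threshold} determines the thresholds one by one, and $a_1,\dots,a_n$ must be those of Lemma~\ref{L:recursion}. Put $c_m=F_m(a_m)/F_{m-1}(a_m)$. By that lemma,
\[
c_n=\frac{nv_{n+1}}{(n+1)v_n}\leq\frac n{n+1}.
\]
We claim that $c_m\leq m/(m+1)$ implies both $a_{m+1}\leq a_m$ and $c_{m+1}\leq c_m$.

On $[a_m,1]$ the function $F_m$ is constant and $F_{m-1}$ is nondecreasing, so $(m+1)F_m\leq mF_{m-1}$ there. Hence $(m+1)\int_{a_m}^1F_m\leq\theta$, and $b=a_{m+1}$ is at most $a_m$. Next let $\phi=F_m^{1/m}$. On $(0,a_m]$, with the left derivative at $a_m$, \eqref{threshold} gives $\phi/\phi'=F_m/F_{m-1}$. As $\phi'$ is positive and nonincreasing there, this ratio is nondecreasing, and
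\[
F_{m+1}(b)=(m+1)\int_0^b\phi^m\leq\frac{m+1}{\phi'(b)}\int_0^b\phi^m\phi'
=\frac{\phi(b)}{\phi'(b)}F_m(b)\leq c_mF_m(b).
\]
This proves the claim. By induction $a_m\leq a_n<1$ for all $m\geq n$, and then \eqref{two} gives $W_m\to0$, a contradiction.
\end{proof}

Together with Lemma~\ref{L:recursion}, this gives the following.

\begin{Cor}
The value $\topt$ is the largest $\theta\in(0,1)$ for which \eqref{recursion} defines an infinite strictly increasing sequence. For this $\theta$, the thresholds $1-1/v_n$ are optimal.
\end{Cor}

\subsection{Lower bound}

Finitely many terms can also certify that the sequence increases forever.

\begin{Prop} \label{P:lower}
If $v_1\leq\dots\leq v_n$ and $v_{n+1}/(n+1)\geq v_n/n$ for some $n\geq1$, then $\topt\geq\theta$.
\end{Prop}

\begin{proof}
Take $a_1,\dots,a_{n+1}$ from Lemma~\ref{L:recursion}. The ratio $F_n(t)/t^n$ is the probability of rejecting $n$ items that are uniform in $[0,t]$. It is nonincreasing in $t$, since scaling down the arrival times preserves rejection. Thus $F_n(t)\geq(t/a_n)^nF_n(1)$ for $t\leq a_n$, while $F_n(t)=F_n(1)$ for $t\geq a_n$. By \eqref{threshold},
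\[
\frac{F_{n+1}(1)}{F_n(1)}\geq a_n+(n+1)(a_{n+1}-a_n)=1+\frac n{v_n}-\frac{n+1}{v_{n+1}}\geq1.
\]
By Lemma~\ref{L:recursion} this says that $v_{n+2}/(n+2)\geq v_{n+1}/(n+1)$, so the hypothesis passes from $n$ to $n+1$. The whole sequence is therefore nondecreasing, and its thresholds give $W_m=\theta$ for all $m$.
\end{proof}

Here are two runs of \eqref{recursion}, rounded to three decimals, that can be checked by hand.
\[
\begin{array}{c|ccccccccc}
\theta&v_1&v_2&v_3&v_4&v_5&v_6&v_7&v_8&v_9\\ \hline
1/3&3&4&5&6.056&7.190&8.414&9.734&11.146&\\
4/11&2.75&3.5&4.159&4.757&5.289&5.736&6.062&6.207&6.065
\end{array}
\]
In the first row $v_8/8>v_7/7$, and in the second $v_9<v_8$. Hence $1/3\leq\topt<4/11$. These bounds only illustrate the two tests, and are far weaker than the machine-computed ones in \cite{W11}.

\section{Origins of the argument} \label{S:origin}

The game and the theorem are due to W\"astlund \cite{W11}, and so are several of our ingredients. He chooses thresholds recursively to make all the $W_n$ equal, and he estimates $n$ from an initial time interval. He also deduces the devil's optimal strategy from $\topt<1/e$ by letting the selector switch strategy when many items arrive early. Inequality \eqref{two} is a crude form of the bounds in his Section~4.1, and the behavior described in Propositions~\ref{P:upper} and~\ref{P:lower} is suggested by his numerical experiments.

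Three things are different. Inequality \eqref{key} replaces the card game, the analysis of its equilibria and the passage to continuous time. Iterating \eqref{two} replaces the asymptotic study of record thresholds. Separation in $c_0$ replaces the games with bounded $n$ and the tightness argument.

The general devices are classical. Replacing a decision rule by a cutoff with the same acceptance probability is in the spirit of the Neyman--Pearson lemma and of Karlin and Rubin \cite{KR56}. The devil's strategy is a least favorable distribution on a noncompact parameter space, a subject studied by Lehmann \cite{L52}. Altering the tails of sequences so that a separating functional can be taken in $\ell^1$ is familiar from mathematical economics, see Prescott and Lucas \cite{PL72}. The decomposition in Lemma~\ref{L:recursion} is Bolshev's recursion for uniform order statistics \cite[Chapter~9]{SW86}, which also appears in the theory of parking functions \cite{KY03}.

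Bruss and Yor \cite{BY12} treat a different, no-information version of the last-arrival problem by means of processes with proportional increments. For the adversarial version, the only earlier proof we know is the one in \cite{W11}.

\begin{thebibliography}{99}

\bibitem{B97} Keith Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, MSRI Publications {\bf 31} (1997), 1--58.

\bibitem{BY12} F. Thomas Bruss and Marc Yor, \emph{Stochastic processes with proportional increments and the last-arrival problem}, Stochastic Processes and their Applications {\bf 122} (2012), 3239--3261.

\bibitem{KR56} Samuel Karlin and Herman Rubin, \emph{The theory of decision procedures for distributions with monotone likelihood ratio}, Annals of Mathematical Statistics {\bf 27} (1956), 272--299.

\bibitem{KY03} Joseph P. S. Kung and Catherine Yan, \emph{Gon\v{c}arov polynomials and parking functions}, Journal of Combinatorial Theory, Series A {\bf 102} (2003), 16--37.

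\bibitem{L52} Erich L. Lehmann, \emph{On the existence of least favorable distributions}, Annals of Mathematical Statistics {\bf 23} (1952), 408--416.

\bibitem{PL72} Edward C. Prescott and Robert E. Lucas, Jr., \emph{A note on price systems in infinite dimensional space}, International Economic Review {\bf 13} (1972), 416--422.

\bibitem{R91} Walter Rudin, \emph{Functional Analysis}, second edition, McGraw-Hill, 1991.

\bibitem{SW86} Galen R. Shorack and Jon A. Wellner, \emph{Empirical Processes with Applications to Statistics}, Wiley, 1986.

\bibitem{W11} Johan W\"astlund, \emph{When only the last one will do}, arXiv:1104.3049 (2011).

\end{thebibliography}

\end{document}
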